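\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{discussion*}{Discussion}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\risk}{\mathcal R}
\newcommand{\kerm}{\kappa_{\mathrm{erm}}}
\newcommand{\Werm}{\mathcal W^{\mathrm{erm}}_n}
\newcommand{\Wopt}{\mathcal W^{*}_n}

\title{Exact constants for imbalanced classification:\\ what is a minority example worth?}
\author{Claude}
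\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Bernstein condition, balanced empirical risk minimization (ERM) is known to achieve the rate $\log(n)/(np)$, where $p$ is the probability of the rare class. That guarantee concerns a data-dependent substitute for the balanced risk, and it is void when $np$ is of order $\log n$. We prove a deviation inequality for weighted risks over VC-type classes whose leading constant is optimal. It gives the rate $\log(np)/(np)$ for the balanced risk itself, which answers a question of Aghbalou, Portier and Sabourin. For $p\to0$ and $np\to\infty$ we then find (1) the exact worst-case constant of balanced ERM, and (2) the exact minimax constant over all learning rules, when the likelihood ratio of the two classes is bounded. The constants differ: in the worst case, balanced ERM needs more than twice as many minority examples as a suitable aggregation rule.
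\end{abstract}

\section{Introduction}

Suppose that a label $Y\in\{-1,1\}$ is to be predicted from a covariate $X$, that $n$ examples are available, and that $p=\PP(Y=1)$ is small. The usual risk then hardly penalizes errors on the positive class. One works instead with the balanced risk $\risk_p$, the average of the two class-conditional risks, and one usually minimizes its empirical version, in which the classes are weighted by their inverse observed frequencies. We call this rule balanced ERM. We ask how its accuracy, and that of the best possible rule, depend on the expected number $np$ of positive examples.

Consistency for fixed $p$ is studied in \cite{menon}, and bounds of order $1/(p\sqrt n)$ are given in \cite{xu}. The closest work to ours is that of Aghbalou, Portier and Sabourin \cite{aps}, who allow $p\to0$, a regime they call relative rarity. Their main result (Theorem~4.3) is a deviation inequality for weighted risks $\risk_q$, uniform in the weight $q$, over VC-type classes with parameters $(v,A)$ and Bernstein constant $B$. At confidence $1-\delta$ its remainder is of order
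\begin{equation}\label{eq:old}
\frac{B\,v\log(A\sqrt n/\delta)}{nq(1-q)},
\end{equation}
with a numerical factor above $10^3$. Recent work on imbalanced data treats other questions, such as synthetic augmentation \cite{ma} and precision and recall under label noise \cite{diochnos}.

The bound \eqref{eq:old} leaves three issues. First, it is used in \cite{aps} with $q$ equal to the observed frequency $\hat p$, so it controls the excess of $\risk_{\hat p}$. A fast rate for $\risk_p$ is posed there as an open question (Remark~4.1). Second, the bound deteriorates when negative examples are added and $np$ is kept fixed. Third, no lower bound says how far the inequality, or balanced ERM itself, is from optimal.

In standard classification, fast rates are well understood up to constant factors \cite{bbm,gk,mn,mw}. A logarithmic factor is unavoidable for rich classes under bounded noise \cite{mn,rr}, although it can be removed under Tsybakov noise with exponent less than one \cite{hwx}. Leading constants have been studied in the noiseless case, through $\epsilon$-nets \cite{kpw}. We know of no earlier determination of the minimax constant under a Bernstein condition.

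We use two main tools. The first is a bound showing that an empirical process over a VC-type class of very small variance is negligible compared with the entropy of the class. It combines chaining, as in \cite{gk}, with the large ghost sample of \cite{devroye,kpw}. The second is a variant of Bernstein online aggregation \cite{boa} with a much smaller quadratic correction. Our contributions are as follows, for losses in $[0,1]$ and with $r_n=v\log(np)/(4np)$.

\smallskip
\noindent{\bf 1.} We strengthen \eqref{eq:old}. For $q=p$, the factor $v\log(A\sqrt n/\delta)$ becomes $v\log(A\sqrt{np})+O(\log(1/\delta))$, up to lower order terms, and the leading constant is the best possible. We deduce a fast rate for $\risk_p$, assuming the Bernstein condition at the single weight $p$.

\smallskip
\noindent{\bf 2.} The worst-case expected excess risk of balanced ERM is asymptotic to $r_n/\kerm(B)$, where
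\[
\kerm(B)=(B+1)\log(1+1/B)-1 .
\]

\noindent{\bf 3.} If the likelihood ratio of the two classes is bounded, the minimax expected excess risk over all rules, proper or not, is asymptotic to $r_n/\kappa_*(B)$. Here
\[
\kappa_*(B)=1-\frac{B-1}{2}\log\frac{B+1}{B-1}\qquad\text{for }B\ge\beta_0\approx1.575,
\]
and $B\kappa_*(B)$ is constant for $B\le\beta_0$. We always have $\kappa_*>2\kerm$. Without a bound on the likelihood ratio, the same value is correct within a factor $1+O(B^{-1/2})$.

\smallskip
The upper bounds hold for all $v\ge1$. The lower bounds are proved for even $v$, which is the exponent associated with classes of VC dimension $v/2$.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:fast} contains the non-asymptotic bounds and Section~\ref{sec:optimal} the exact constants, which are tabulated in Section~\ref{sec:num}. Complete proofs are in the appendix.

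\section{Definition and notation}\label{sec:notation}

We mostly follow the notation of \cite{aps}. The pair $Z=(X,Y)$ has law $P$ on $\cX\times\{-1,1\}$, and $p_+=p\in(0,1)$, $p_-=1-p$. For $s\in\{+,-\}$, let $I_s$ be the indicator of class $s$ and $P_s$ the law of $Z$ given that class. The observations $Z_1,\dots,Z_n$ are independent with law $P$, their empirical measure is $P_n$, and $\hat p=P_nI_+$. For $q\in(0,1)$ set
\[
w_q=(1-q)I_++qI_-,\qquad P_qf=\frac{P(w_qf)}{2q(1-q)},\qquad P_{n,q}f=\frac{P_n(w_qf)}{2q(1-q)},
\]
and $\tau_q=Pw_q^2=p(1-p)+(q-p)^2$. In particular $P_p=(P_++P_-)/2$.

Let $\cG$ be a class of scores $g:\cX\to\mathbb R$, let $\ell$ be a loss with values in $[0,1]$, and write $\ell_g(x,y)=\ell(g(x),y)$. The weighted risk is $\risk_q(g)=P_q\ell_g$. Let $g^*$ minimize $\risk_p$ over $\cG$, and put
\[
f_g=\ell_g-\ell_{g^*},\qquad \cE(g)=\risk_p(g)-\risk_p(g^*)=P_pf_g .
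\]
Balanced ERM returns a minimizer $\hat g$ of $P_{n,\hat p}\ell_g$ over $\cG$, or an arbitrary element if $\hat p\in\{0,1\}$. We assume that these minimizers exist and that all function classes are countable. The letter $C$ denotes a universal constant that may change from line to line.

\begin{definition}
A class $\cF$ of $[-1,1]$-valued functions is of \emph{VC-type} with parameters $v,A\ge1$ if, for every probability measure $Q$ and every $\epsilon\in(0,1)$, it can be covered by at most $(A/\epsilon)^v$ closed balls of radius $\epsilon$ in $L_2(Q)$.
\end{definition}

Binary classes of VC dimension $d$ are of VC-type with $v=2d$ \cite{haussler}. By an \emph{$\epsilon$-net} we mean a maximal subset of $\cF$ whose elements are more than $\epsilon$ apart. It has at most $(2A/\epsilon)^v$ elements, and it partitions $\cF$ into as many cells of diameter at most $2\epsilon$.

\begin{definition}
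A function $f$ is \emph{$(q,B)$-Bernstein} if $P((w_qf)^2)\le B\,P(w_qf)$. For $q=p$ this reads
\begin{equation}\label{eq:bern}
(1-p)P_+f^2+pP_-f^2\le B\,(P_+f+P_-f).
\end{equation}
\end{definition}

We use three conditions.
\begin{enumerate}
\item[(V)] The class $\{\ell_g:g\in\cG\}$ is of VC-type with parameters $(v,A)$. The same is then true of $\{f_g:g\in\cG\}$.
\item[(B)] For every $g\in\cG$, the function $f_g$ is $(p,B)$-Bernstein, where $B\ge1$.
\item[(O)] $\PP(X\in E\mid Y=1)\le D\,\PP(X\in E\mid Y=-1)$ for all measurable $E$. The value $D=\infty$ means that there is no constraint.
\end{enumerate}
After rescaling the loss, (B) is the case $q=p$ of the condition that \cite{aps} impose for every $q$, so it covers their examples. The overlap condition (O) is needed only for the exact minimax constant. It holds for small $p$ whenever $\PP(Y=1\mid X)/p$ is bounded, as in the nearest neighbor analysis of \cite{aps}.

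\section{Fast rates under relative rarity}\label{sec:fast}

\subsection{A deviation inequality with a sharp entropy term}

Let $\varphi(x)=e^x-1-x$. For $V\ge0$ and $\delta\in(0,1)$ define
\[
L(V)=\log\big(eA\sqrt{1+V/v}\big),\qquad
\Gamma(V,\delta)=vL(V)+C_0\big(vL(V)^{2/3}+\log(1/\delta)\big),
\]
where $C_0$ is a large enough universal constant. Our starting point is a Bennett inequality that is uniform over the class and over the weights of the two labels. No constant is lost in its variance term or in its leading entropy term.

\begin{theorem}\label{th:bennett}
Let $\cF$ be of VC-type with parameters $(v,A)$. With probability at least $1-\delta$, for all $f\in\cF$ and all $a_+,a_-\in[-2,2]$,
\[
n\sum_s a_s\,(P-P_n)(fI_s)\le n\sum_s\varphi(|a_s|)\,P(f^2I_s)+\Gamma\Big(n\sum_sp_sa_s^2,\ \delta\Big).
\]
This remains true if the $Z_i$ are independent but not identically distributed, and $P$ is the average of their laws.
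\end{theorem}

\begin{proof}[Sketch of proof]
We apply Bennett's inequality on a net slightly finer than $(v/V)^{1/2}$, where $V=n\sum_sp_sa_s^2$. Its log-cardinality is about $vL(V)$. The usual bound on the oscillations within cells has that same order, which would spoil the constant. Lemma~\ref{lem:small} reduces it to $vL(V)^{2/3}$. See Appendix~\ref{app:fast}.
\end{proof}

For $x\ge1$ let $\Theta(x)=1/\lambda$, where $\lambda$ is the positive solution of $x\varphi(\lambda)=\lambda$. The inequalities $\varphi(\lambda)\ge\lambda^2/2$ and, for $\lambda<3$, $\varphi(\lambda)\le\lambda^2/(2-2\lambda/3)$ give
\[
x/2\le\Theta(x)\le x/2+1/3 .
\]

\begin{theorem}[Sharp deviations of weighted probabilities]\label{th:fast}
Let $\cF$ be of VC-type with parameters $(v,A)$. With probability at least $1-\delta$, for all $q\in(0,1)$, all $B,K\ge1$ and all $(q,B)$-Bernstein functions $f\in\cF$,
\begin{equation}\label{eq:fast}
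|P_qf-P_{n,q}f|\le\frac{P_qf}{K}+\frac{\Theta(BK)}{2nq(1-q)}\ \Gamma\Big(\frac{4n\tau_q}{B^2K^2},\ \delta\Big).
\end{equation}
\end{theorem}

\begin{discussion*}
Call the last term $\Delta$. For $K>1$, \eqref{eq:fast} says that
\[
P_qf\le\tfrac K{K-1}(P_{n,q}f+\Delta)\quad\text{and}\quad P_{n,q}f\le\tfrac{K+1}KP_qf+\Delta .
\]
This is the form of \cite[Theorem~4.3]{aps}, apart from the factor $K/(K-1)$ on $\Delta$. That factor is at most $2$ for $K\ge2$, and some such factor is needed as $K\downarrow1$ because $P_{n,q}f$ can be negative. Inside the logarithm, $n$ has become $n\tau_q$, which is at most $np$ for $q=p$. The term $\log(1/\delta)$ is no longer multiplied by $v$. The leading factor $c_1BK$ of \cite{aps}, where $c_1>10^4$, has become at most $BK/2+1/3$.

The theorem of \cite{aps} places the entropy assumption on the class of weighted functions $w_qf$, and in applications deduces it from (V) with $4v+1$ in place of $v$. If only that assumption is available, Theorem~\ref{th:bennett} applies directly to the weighted class with $a_+=a_-=\pm1/\Theta(BK)$. It gives \eqref{eq:fast} with the parameters of that class and with $1$ in place of $\tau_q$.
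\end{discussion*}

\subsection{Balanced ERM}

The next result answers the question in \cite[Remark~4.1]{aps}. Its proof conditions on the labels, a familiar device in the study of rare events \cite{goix}. Given the labels, $P_{n,\hat p}$ is an unbiased estimate of $P_p$, so $\risk_{\hat p}$ never has to be compared with $\risk_p$.

\begin{corollary}\label{cor:erm}
Assume (V) and (B), and let $\hat B=B\max\{\hat p/p,(1-\hat p)/(1-p)\}$. Conditionally on any labels with $0<\hat p<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
\risk_p(\hat g)-\risk_p(g^*)\le\frac{\Gamma(n\hat p/B^2,\delta)}{2\,\kerm(\hat B)\,n\hat p(1-\hat p)},
\end{equation}
and $1/\kerm(\hat B)\le2\hat B+2/3$. In particular, if $p\le1/2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:erm2}
\risk_p(\hat g)-\risk_p(g^*)\le\frac{CB}{np}\Big(vL(np/B^2)+\log(1/\delta)\Big).
\end{equation}
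\end{corollary}

The bound \eqref{eq:erm2} depends on $n$ and $p$ only through $np$, and it tends to zero however slowly $np$ grows.

\begin{remark}[One weight or all weights]
Assuming the Bernstein condition only at $q=p$ matters for the $0$--$1$ loss. Suppose, as in \cite{aps}, that $\ell_g-\ell_{g_q^*}$ is $(q,B)$-Bernstein for all $q$ and $g$, where $g_q^*$ minimizes $\risk_q$. For $f=\ell_{g^*_{q'}}-\ell_{g^*_q}$ we have $f^2=|f|$ and $P(w_{q'}f)\le0$, so that
\[
\min(q,1-q)^2P|f|\le BP((w_q-w_{q'})f)\le B|q-q'|\,P|f| .
\]
Hence $q\mapsto\ell_{g_q^*}\in L_1(P)$ is locally constant, and therefore constant. For this loss, the uniform condition can hold only if one classifier minimizes both class-conditional errors.
\end{remark}

\section{Exact constants under relative rarity}\label{sec:optimal}

In this section $v$ is a positive even integer, and $A\ge2$, $B\ge1$ and $D\in(1,\infty]$ are fixed. We let $p=p_n\to0$ and $np\to\infty$, at arbitrary speeds, and we recall that
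\[
r_n=\frac{v\log(np)}{4np}.
\]
A problem $(\cX,\ell,\cG,P)$ is \emph{admissible} if $P(Y=1)=p$ and (V), (B) and (O) hold. Define
\[
\Werm=\sup_{\cX,\ell,\cG}\ \sup_P\ \EE\,\cE(\hat g),\qquad
\Wopt=\sup_{\cX,\ell,\cG}\ \inf_{\check g}\ \sup_P\ \EE\,\cE(\check g).
\]
The suprema run over admissible problems. The infimum runs over all rules, which may be randomized and may return scores outside $\cG$.

\subsection{Balanced ERM}

The leading constants of Section~\ref{sec:fast} cannot be improved.

\begin{theorem}\label{th:ermsharp}
For every $D\in(1,\infty]$, we have $\Werm\sim r_n/\kerm(B)$. Moreover, for all $K\ge1$ and $\varepsilon>0$ there are admissible problems, with the $0$--$1$ loss, such that with probability tending to one
\[
\sup_{g\in\cG}\Big(P_pf_g-P_{n,p}f_g-\frac{P_pf_g}{K}\Big)\ge(1-\varepsilon)\,\Theta(BK)\,r_n .
\]
\end{theorem}

For $q=p$ and fixed $\delta$, the last term of \eqref{eq:fast} is asymptotic to $\Theta(BK)r_n$, so the two bounds match.

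\subsection{A minimax optimal rule}

Let $\beta_0\approx1.575$ be the unique solution in $(1,\infty)$ of
\begin{equation}\label{eq:beta0}
\log\frac{\beta+1}{\beta-1}=\frac{2(2\beta+1)}{(\beta+1)(2\beta-1)}
\end{equation}
(see Lemma~\ref{lem:scalar}). Put $\beta=\max(B,\beta_0)$ and $\lambda_\beta=\log\frac{\beta+1}{\beta-1}$, and define
\begin{gather*}
\alpha=\frac{\beta}{2B}\Big(\lambda_\beta+\frac2{\beta+1}\Big),\qquad
\gamma=\frac{\beta^2}{2B^2}\Big(\lambda_\beta-\frac2{\beta+1}\Big),\\
\kappa_*(B)=\alpha-\gamma B=\frac\beta B\Big(1-\frac{\beta-1}2\lambda_\beta\Big).
\end{gather*}

Suppose first that $\cG$ is finite and $p$ is known. Given observations $Z_1,\dots,Z_T$, let $\pi_1$ be uniform on $\cG$ and set
\begin{equation}\label{eq:update}
\begin{gathered}
\pi_{t+1}(g)\propto\pi_t(g)\exp\big(-\alpha x_t(g)-\gamma x_t(g)^2\big),\\
x_t(g)=(w_p\ell_g)(Z_t)-\sum_{g'}\pi_t(g')(w_p\ell_{g'})(Z_t).
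\end{gathered}
\end{equation}
The \emph{aggregate} $\check g$ is drawn from $T^{-1}\sum_{t\le T}\pi_t$.

\begin{proposition}\label{prop:finite}
For every $g_0\in\cG$, the function $h=w_p(\ell_{\check g}-\ell_{g_0})$ satisfies
\[
\EE\big[\alpha Ph-\gamma Ph^2\big]\le\frac{\log|\cG|}T .
\]
In particular, under (B),
\[
\EE\,\cE(\check g)\le\frac{\log|\cG|}{2\kappa_*(B)\,Tp(1-p)} .
\]
\end{proposition}

Updates of the form \eqref{eq:update} appear in \cite{boa,squint} with $\gamma=\alpha^2$, and second-order methods of this kind are known to give fast rates under Bernstein conditions \cite{gsv,kgv}. What is new is the tuning: $\gamma\sim\alpha^2/4$ for large $B$. We obtained it by dualizing an information-ratio argument, in the spirit of \cite{rvr,lg}.

For a general class we aggregate the empirical leaders of the cells of an empirical partition, an idea due to \cite{rst}. Fix $\theta\in(0,1/24]$, and split the sample into three parts of sizes $n_0=\lceil\theta n\rceil$, $n_0$ and $T=n-2n_0$.
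\begin{enumerate}
\item From the first part, form the empirical measure $Q_1$ of the $2n_0$ points $(X_i,\pm1)$ and the empirical measure $Q_2$ of the positive examples. Take $Q_2=Q_1$ if there are none. Partition $\cG$ by an $(np)^{-1/2}$-net of $\{\ell_g\}$ in $L_2((Q_1+Q_2)/2)$.
\item In each cell choose a \emph{leader}, which minimizes up to $1/n$ the empirical mean of $w_p\ell_g$ on the second part.
\item Return the aggregate of the leaders computed on the third part.
\end{enumerate}

\begin{theorem}[Minimax constant]\label{th:minimax}
If $1<D<\infty$, then
\[
\Wopt\sim\frac{r_n}{\kappa_*(B)} .
\]
If $D=\infty$, then
\[
1\le\liminf_n\frac{\kappa_*(B)\Wopt}{r_n}\le\limsup_n\frac{\kappa_*(B)\Wopt}{r_n}\le1+\frac C{\sqrt B}.
\]
The upper bounds are approached by rules that do not use $p$. Moreover $\kappa_*(B)/\kerm(B)>2$ for all $B\ge1$, and this ratio tends to $2$ as $B\to\infty$.
\end{theorem}

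\begin{proof}[Sketch of proof]
For the lower bound we hide, among about $np/\log^2(np)$ points, one at which positive examples are less frequent than elsewhere. The constant $\kappa_*$ comes from the divergence between two Poisson laws. For the upper bound, there are about $(np)^{v/2}$ leaders, and we need one of them to have excess risk $o(r_n)$. Here the imbalance helps. Under (O), the many negative covariates, relabeled as positive in $Q_1$, determine the cells much more finely than the positive examples could. See Appendix~\ref{app:optimal}.
\end{proof}

\begin{discussion*}
To first order as $\varepsilon\to0$, a worst-case expected excess risk $\varepsilon$ requires
\[
np\sim\frac{v}{4\kappa}\cdot\frac{\log(1/\varepsilon)}{\varepsilon}
\]
minority examples. For balanced ERM, $\kappa=\kerm(B)$, with or without overlap. For the best rule under overlap, $\kappa=\kappa_*(B)$, which is less than half as many examples. Even without overlap, the ratio of the two requirements tends to $2$ as $B\to\infty$.
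\end{discussion*}

\section{Numerical illustration}\label{sec:num}

The table evaluates the two constants. They describe limits only: the second term of $\Gamma$ has relative size $(\log np)^{-1/3}$, and we have not optimized $C_0$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$B$ & $1$ & $2$ & $5$ & $10$\\
\midrule
Balanced ERM, $1/\kerm(B)$ & $2.589$ & $4.621$ & $10.646$ & $20.656$\\
Minimax, $1/\kappa_*(B)$ & $1.116$ & $2.219$ & $5.289$ & $10.311$\\
Ratio & $2.320$ & $2.083$ & $2.013$ & $2.003$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Fast rates hold for the balanced risk itself, and they depend on the sample size only through $np$. Their leading constants can be computed, both for balanced ERM and for the best rule, and they differ by more than a factor of two. We have not determined the minimax constant for fixed $B$ without overlap, nor proved the lower bounds for exponents $v$ that are not even. The optimal rule is randomized, uses $B$, and is not designed to be computationally efficient.

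\appendix

\section{Auxiliary results}

We use symmetrization, the contraction principle and Dudley's entropy bound in their textbook forms \cite{blm}, together with the following facts.
\begin{itemize}
\item \emph{Chernoff's bound.} If $S$ is binomial and $0<t\le1$, then $\PP(|S-\EE S|>t\EE S)\le2e^{-t^2\EE S/3}$.
\item \emph{Talagrand's inequality} \cite[Theorem~1.1]{kr}. Let the $Z_i$ be independent. Let $\cD$ be a countable class of functions bounded by $1$ with $\sum_i\EE f(Z_i)^2\le\sigma^2$ for all $f\in\cD$, and let $R=\sup_{f\in\cD}|\sum_i(f(Z_i)-\EE f(Z_i))|$. Then $R\le C(\EE R+\sigma\sqrt t+t)$ with probability at least $1-e^{-t}$.
\item \emph{Mallows' inequality} \cite{mallows}. Coordinates $N_1,\dots,N_J$ of a multinomial vector satisfy $\PP(\max_jN_j<k)\le\prod_j\PP(N_j<k)$.
\end{itemize}
The power series of $\varphi$ also gives
\begin{equation}\label{eq:phi}
\varphi(ax)\le x^2\varphi(|a|)\qquad(a\in\mathbb R,\ |x|\le1).
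\end{equation}
In the next two lemmas the $Z_i$ are independent and $P$ is the average of their laws.

\begin{lemma}\label{lem:single}
Let $|u|\le1$ and $x\ge1$. With probability at least $1-e^{-x}$, for all $a_+,a_-\in[-2,2]$,
\[
n\sum_sa_s(P-P_n)(uI_s)\le n\sum_s\varphi(|a_s|)P(u^2I_s)+x+C\log(ex).
\]
\end{lemma}

\begin{proof}
Write $S_s=n(P-P_n)(uI_s)$ and $\sigma_s^2=nP(u^2I_s)$. Fix $a_+,a_-$ and let $h=\sum_sa_suI_s$. By \eqref{eq:phi}, $e^{-h}\le1-h+\sum_s\varphi(|a_s|)u^2I_s$. Take expectations, use $1+y\le e^y$ and multiply over the observations. This gives
\begin{equation}\label{eq:mgf}
\EE\exp\Big(\sum_s\big(a_sS_s-\varphi(|a_s|)\sigma_s^2\big)\Big)\le1 .
\end{equation}
Let $\psi_s(y)=\max_{0\le a\le2}(ay-\varphi(a)\sigma_s^2)$ for $y\ge0$. This function is continuous and nondecreasing, with range $[0,\infty)$. It suffices to bound $U_++U_-$, where $U_s=\psi_s(|S_s|)$.

Given $t_s\ge0$, let $y_s$ be the smallest solution of $\psi_s(y)=t_s$, and let $a_s$ attain the maximum there. If $U_s\ge t_s$, then $|S_s|\ge y_s$, so $a_s|S_s|-\varphi(a_s)\sigma_s^2\ge t_s$. Applying \eqref{eq:mgf} to the four choices of signs gives
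\[
\PP(U_+\ge t_+,\,U_-\ge t_-)\le4e^{-t_+-t_-}.
\]
If $U_++U_-\ge k+1$ for an integer $k\ge0$, then $U_+\ge i$ and $U_-\ge k-i$ for some $i\in\{0,\dots,k\}$. Hence $\PP(U_++U_-\ge k+1)\le4(k+1)e^{-k}$. Take $k=\lceil x+C\log(ex)\rceil$.
\end{proof}

For $M=1$ the next lemma is the classical bound, as in \cite{gk}. The gain for large $M$ is what preserves our constants.

\begin{lemma}\label{lem:small}
Let $\cD$ be of VC-type with parameters $(v,A)$, and fix $s\in\{+,-\}$. Suppose that $P_sf^2\le\rho^2$ for all $f\in\cD$, where $0<\rho\le1$. Put $\nu=np_s$ and $\Lambda=\log(eA/\rho)$. Then, for every integer $M\ge1$,
\[
\EE\sup_{f\in\cD}\big|n(P_n-P)(fI_s)\big|\le C\sqrt{v\Lambda\Big(M\nu\rho^2+v+\frac{v\Lambda}{\log(1+M)}\Big)} .
\]
\end{lemma}

\begin{proof}
Replace each $f$ by $fI_s$. With independent random signs $\sigma_i$, set
\[
N=\sum_iI_s(Z_i),\qquad S=\sup_f\sum_if(Z_i)^2\le N,\qquad W=\EE\sup_f\Big|\sum_i\sigma_if(Z_i)\Big| .
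\]
By symmetrization it suffices to bound $W$.

\emph{Chaining.} For $r<\sqrt N$, the vectors $(f(Z_i))_{i\le n}$ can be covered by $(A\sqrt N/r)^v$ Euclidean balls of radius $r$. Dudley's bound, applied conditionally on the sample, gives
\[
W\le C\,\EE\sqrt{vS\log(e^2A^2N/S)} .
\]
The map $(S,N)\mapsto S\log(e^2A^2N/S)$ is jointly concave, and increasing in $S$ on $[0,N]$. Apply Jensen's inequality with $\EE N=\nu$, and distinguish the cases $\EE S\le\nu\rho^2$ and $\EE S>\nu\rho^2$. We obtain
\begin{equation}\label{eq:W}
W\le C\sqrt{v\Lambda(\EE S+\nu\rho^2)} .
\end{equation}
Symmetrization and contraction give $\EE S\le\nu\rho^2+8W$. Together with \eqref{eq:W}, this yields
\begin{equation}\label{eq:S}
\EE S\le C(\nu\rho^2+v\Lambda).
\end{equation}

\emph{Thinning.} Let $(Z_{ik})_{i\le n,k\le M}$ be independent, with $Z_{ik}$ distributed as $Z_i$. We may take $Z_i=Z_{ik_i}$, where the $k_i$ are independent and uniform on $\{1,\dots,M\}$. Let $N'$ and $S'$ be the analogues of $N$ and $S$ for the whole array. Then $\EE N'=M\nu$, and $\EE S'\le C(M\nu\rho^2+v\Lambda)$ by \eqref{eq:S}.

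Condition on the array, and assume $N'>0$, since otherwise $S=0$. Let $\cD'$ be a $(\rho/\sqrt M)$-net of $\cD$ for the empirical measure of the $N'$ points of class $s$. Then $\log|\cD'|\le v\Lambda+\frac v2\log M$ and
\[
S\le2\max_{u\in\cD'}\sum_iu(Z_{ik_i})^2+2N'\rho^2/M .
\]
Since $(1+M)^y\le1+My$ on $[0,1]$, every $u\in\cD'$ satisfies
\[
\EE_k\,(1+M)^{\sum_iu(Z_{ik_i})^2}\le\prod_i\Big(1+\sum_ku(Z_{ik})^2\Big)\le e^{S'},
\]
where $\EE_k$ is the expectation over the $k_i$. By Jensen's inequality, the maximum over $\cD'$ has conditional expectation at most $(S'+\log|\cD'|)/\log(1+M)$. Hence
\[
\EE S\le C\Big(M\nu\rho^2+v+\frac{v\Lambda}{\log(1+M)}\Big).
\]
Substituting this in \eqref{eq:W} finishes the proof.
\end{proof}

Part (i) of the next lemma is related to the inequalities used for self-normalized martingales in \cite{delyon,bt}.

\begin{lemma}\label{lem:scalar}
Equation \eqref{eq:beta0} has a unique solution $\beta_0$ in $(1,\infty)$, and $3/2<\beta_0<2$. For every $B\ge1$:
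\begin{enumerate}
\item[(i)] $\exp(-\alpha x-\gamma x^2)\le1-\alpha x+\gamma x^2$ for all $x\le1$;
\item[(ii)] $0<\alpha\le6/B$ and $0<\gamma\le9/B^2$;
\item[(iii)] $\kappa_*(B)>2\kerm(B)\ge1/(B+1/3)$.
\end{enumerate}
Moreover $\kappa_*(B)/\kerm(B)\to2$ as $B\to\infty$.
\end{lemma}

\begin{proof}
With $u=(\beta-1)/(\beta+1)\in(0,1)$, equation \eqref{eq:beta0} reads $F(u)=0$, where
\[
F(u)=\frac{(1-u)(3+u)}{1+3u}+\log u,\qquad F'(u)=\frac{(1-u)^2(1-3u)}{u(1+3u)^2}.
\]
So $F$ increases from $-\infty$ on $(0,1/3)$, and then decreases to $F(1)=0$. It therefore has a unique zero $u_0$ in $(0,1)$, and it is positive on $(u_0,1)$. Since $F(1/5)=8/5-\log5<0$, we have $1/5<u_0<1/3$, that is, $3/2<\beta_0<2$.

(i) Suppose first that $B=\beta\ge\beta_0$. Then $\alpha+\gamma=-\log u$ and $\alpha-\gamma=1-u$, so $\gamma>0$. The function $\Psi(x)=(1-\alpha x+\gamma x^2)e^{\alpha x+\gamma x^2}$ satisfies $\Psi(0)=\Psi(1)=1$, and
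\[
\Psi'(x)=xG(x)e^{\alpha x+\gamma x^2},\qquad G(x)=4\gamma-\alpha^2-\alpha\gamma x+2\gamma^2x^2 .
\]
By Rolle's theorem $G$ has a zero $x_0\in(0,1)$. Also
\[
G(1)=2\gamma-\alpha+(\alpha+2\gamma)u=-\tfrac12(1+3u)F(u)\le0 .
\]
As $G$ is convex, it is nonnegative on $(-\infty,x_0]$ and nonpositive on $[x_0,1]$. Thus $\Psi$ decreases on $(-\infty,0]$, increases on $[0,x_0]$ and decreases on $[x_0,1]$. Hence $\Psi\ge1$ on $(-\infty,1]$.

If $B=\beta_0$, then $G(1)=0$, so $G\ge0$ on $[1,\infty)$ and $\Psi\ge1$ on the whole line. The case $B<\beta_0$ follows from this one on replacing $x$ by $\beta_0x/B$.

(ii) Since $2/(\beta+1)=1-e^{-\lambda_\beta}$, we have $0<\alpha\le\beta\lambda_\beta/B$ and $0<\gamma\le(\beta\lambda_\beta)^2/(4B^2)$. Moreover $\beta\lambda_\beta\le2\beta/(\beta-1)\le6$.

(iii) Put $y=1/B$. Taylor's formula gives $B\kerm(B)=\int_0^1(1-t)(1+ty)^{-1}dt$. This is increasing in $B$, and it is at least $1/(2+2y/3)$ by Jensen's inequality. For $B\ge\beta_0$ we have the alternating series
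\[
\kappa_*(B)=y-\frac{y^2}3+\frac{y^3}3-\frac{y^4}5+\frac{y^5}5-\cdots,\qquad
2\kerm(B)=y-\frac{y^2}3+\frac{y^3}6-\frac{y^4}{10}+\cdots .
\]
Their ratio tends to $1$ as $y\to0$, and their difference is at least $y^3(1/6-y/5)>0$. For $B<\beta_0$, use that $B\kappa_*(B)$ is constant while $B\kerm(B)$ is increasing.
\end{proof}

\section{Fast rates proofs}\label{app:fast}

\subsection{Proof of Theorem \ref{th:bennett}}

For each integer $j\ge\log(eA)$ set
\[
M_j=\lceil\exp(j^{2/3})\rceil,\qquad\epsilon_j=Ae^{-j}M_j^{-1/2}\le1/e,\qquad t_j=\log(6j^2/\delta).
\]
Partition $\cF$ by an $\epsilon_j$-net in $L_2((P_++P_-)/2)$. The logarithm of the number of cells is at most $v\log(2A/\epsilon_j)\le vj+Cvj^{2/3}$. Two functions in the same cell satisfy $P_s(f-f')^2\le8\epsilon_j^2$ for both $s$. In each cell choose elements $u_+,u_-$ such that
\begin{equation}\label{eq:rep}
P_su_s^2\le P_sf^2+\epsilon_j^2\qquad\text{for all $f$ in the cell.}
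\end{equation}
Apply Lemma~\ref{lem:single} to $u=u_+I_++u_-I_-$, with a union bound over the cells. With probability at least $1-e^{-t_j}$, for all cells and all $a_+,a_-\in[-2,2]$,
\begin{equation}\label{eq:net}
n\sum_sa_s(P-P_n)(u_sI_s)\le n\sum_s\varphi(|a_s|)P(u_s^2I_s)+vj+C(vj^{2/3}+t_j).
\end{equation}

Next, let $\cD_{s,j}=\{(f-f')/2:f,f'\in\cF,\ P_s(f-f')^2\le8\epsilon_j^2\}$, and let $R_{s,j}$ be the supremum of $|n(P_n-P)(hI_s)|$ over $h\in\cD_{s,j}$. This class is of VC-type with parameters $(2v,A)$. Apply Lemma~\ref{lem:small} with $\rho=\sqrt2\epsilon_j$ and $M=M_j$, so that $\Lambda\le Cj$ and $\log(1+M)\ge j^{2/3}$. Then apply Talagrand's inequality. With probability at least $1-e^{-t_j}$,
\begin{equation}\label{eq:rem}
R_{s,j}\le C\Big(\sqrt{vj\,(M_jnp_s\epsilon_j^2+vj^{1/3})}+\sqrt{np_s\epsilon_j^2t_j}+t_j\Big).
\end{equation}
Since $3\sum_je^{-t_j}<\delta$, with probability at least $1-\delta$ the bounds \eqref{eq:net} and \eqref{eq:rem} hold for all $j$ and both $s$.

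On this event fix $f,a_+,a_-$. Put $V=n\sum_sp_sa_s^2$ and $j=\lceil L(V)\rceil$. Then $V\le ve^{2j}/A^2$, that is, $M_jV\epsilon_j^2\le v$. Therefore \eqref{eq:rem} gives
\[
|a_s|R_{s,j}\le C(vj^{2/3}+t_j).
\]
Let $u_+,u_-$ be the elements chosen in the cell of $f$, and replace them by $f$ in \eqref{eq:net}. On the left this costs at most $2\sum_s|a_s|R_{s,j}$. On the right it costs at most $2V\epsilon_j^2\le2v$, by \eqref{eq:rep} and because $\varphi(a)\le2a^2$ on $[0,2]$. Finally $j\le L(V)+1$ and $t_j\le\log(1/\delta)+Cj^{2/3}$. \qed

\subsection{Proof of Theorem \ref{th:fast}}

On the event of Theorem~\ref{th:bennett}, take $(a_+,a_-)=\pm\lambda(1-q,q)$ with $0<\lambda\le2$. By \eqref{eq:phi},
\begin{equation}\label{eq:lambda}
\lambda\,|(P-P_n)(w_qf)|\le\varphi(\lambda)P((w_qf)^2)+\Gamma(n\tau_q\lambda^2,\delta)/n .
\end{equation}
Choose $\lambda=1/\Theta(BK)\le2/(BK)$. If $f$ is $(q,B)$-Bernstein, the first term on the right is at most $\lambda P(w_qf)/K$. Divide by $2\lambda q(1-q)$. \qed

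\subsection{Proof of Corollary \ref{cor:erm}}

Given the labels, the observations are independent with average law $\hat P=\hat pP_++(1-\hat p)P_-$. For $h=w_{\hat p}f_g$, condition \eqref{eq:bern} gives
\begin{equation}\label{eq:transfer}
\begin{gathered}
\hat Ph=2\hat p(1-\hat p)\cE(g),\\
\hat Ph^2=\hat p(1-\hat p)\big((1-\hat p)P_+f_g^2+\hat pP_-f_g^2\big)\le\hat B\,\hat Ph .
\end{gathered}
\end{equation}
Apply \eqref{eq:lambda} conditionally, with $\hat P$ in place of $P$, with $q=\hat p$, and with $\lambda=\log(1+1/\hat B)\le1/B$. For $g=\hat g$ we have $P_nh\le0$, so
\[
\big(\lambda-\hat B\varphi(\lambda)\big)\hat Ph\le\Gamma(n\hat p/B^2,\delta)/n .
\]
Since $\lambda-\hat B\varphi(\lambda)=\kerm(\hat B)$, this is \eqref{eq:erm}. The bound on $1/\kerm$ is in Lemma~\ref{lem:scalar}(iii).

If $np<12\log(4/\delta)$, then \eqref{eq:erm2} holds because $\cE\le1$. Otherwise $|\hat p-p|\le p/2$ with probability at least $1-\delta/2$. On that event $\hat p\le3/4$ and $\hat B\le3B/2$, and we apply \eqref{eq:erm} with $\delta/2$. \qed

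\section{Exact constants proofs}\label{app:optimal}

We write $m=np$ and $d=v/2$, so that $r_n=d\log m/(2m)$. All statements are for $n$ large enough, and all $o(\cdot)$ terms are uniform over admissible problems.

Both lower bounds use sparse sets, as in \cite{mn,rr}. Let $J=\lfloor m/\log^2m\rfloor$. The space $\cX$ consists of a point $0$ and of $d$ blocks $\{(k,j):1\le j\le J\}$, $1\le k\le d$. Consider the classifiers obtained from a fixed one by changing its sign at no more than one point per block. For the $0$--$1$ loss they satisfy (V). Indeed, given $Q$, fewer than $d/\epsilon^2$ points of $\cX$ have mass above $\epsilon^2/d$. The classifiers that change sign only at such points form an $\epsilon$-cover. By the inequality of arithmetic and geometric means, there are at most $(1+\epsilon^{-2})^d\le(2/\epsilon)^{v}$ of them.

\subsection{Proof of Theorem \ref{th:ermsharp}}

\emph{Upper bound.} We have $|\hat p/p-1|\le m^{-1/4}$ outside an event of probability at most $2e^{-\sqrt m/3}=o(r_n)$. For such labels $\hat B=B+o(1)$ and $L(n\hat p/B^2)\sim\frac12\log m$. Integrating \eqref{eq:erm} over $\delta$ gives $\Werm\le(1+o(1))r_n/\kerm(B)$.

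\emph{Construction.} Let $H(x)=x\log x-x+1$. Fix $x>1$ and $0<c<1/H(x)$, and set
\[
a=\frac{c\log m}m,\qquad b=a+\frac a{B-p}.
\]
Each block point has mass $a$ under $P_+$ and mass $b$ under $P_-$. The remaining mass, which tends to $1$ in both classes, is at $0$. Thus (O) holds for any $D>1$.

The optimal classifier $g^*$ predicts $+1$ at $0$ only. Let $\cG$ consist of the classifiers that predict $+1$ at $0$ and at no more than one point per block. Each selected block point contributes $-a$ to $P_+f_g$, $b$ to $P_-f_g$, $a$ to $P_+f_g^2$ and $b$ to $P_-f_g^2$. Since $(1-p)a+pb=B(b-a)$, condition (B) holds.

The number of positive examples at a given block point is binomial with parameters $(n,pa)$, and its mean is $\mu=c\log m$. Let $i=\lceil x\mu\rceil$. Since $i^2/n\to0$, Stirling's formula shows that this number equals $i$ with probability
\[
(1+o(1))\,e^{-\mu}\mu^i/i!=m^{-cH(x)+o(1)}.
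\]
We have $J=m^{1-o(1)}$ and $cH(x)<1$. By Mallows' inequality, with probability tending to one every block contains a point with at least $xma$ positive examples.

Choose the first such point in each block. Given the labels and the positive examples, the number of negative examples at that point is binomial with parameters $(n(1-\hat p),b)$. It is therefore $nb(1+o_\PP(1))$. Also $\hat p/p\to1$ in probability. Let $f_k$ be the excess loss of the classifier that selects only the chosen point of block $k$. For both $q=p$ and $q=\hat p$,
\begin{equation}\label{eq:fk}
2P_{n,q}f_k\le a\big(1+1/B-x+o_\PP(1)\big),\qquad\text{whereas}\qquad2P_pf_k=b-a\sim a/B .
\end{equation}

\emph{Lower bound for ERM.} Take $x>1+1/B$. The empirical risk is additive over the blocks. By \eqref{eq:fk}, with probability tending to one every empirical minimizer selects a point in every block. Its excess risk is then $d(b-a)/2\sim c\,r_n/B$. Let $c\uparrow1/H(x)$ and $x\downarrow1+1/B$, and note that $BH(1+1/B)=\kerm(B)$.

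\emph{Lower bound for the deviations.} Take $x=e^\lambda$ with $\lambda=1/\Theta(BK)$. Then
\[
x-1-\frac1{BK}=e^\lambda-1-\frac{\varphi(\lambda)}\lambda=\frac{H(x)}\lambda .
\]
The function $f=\sum_kf_k$ is the excess loss of an element of $\cG$, and by \eqref{eq:fk},
\[
P_pf-P_{n,p}f-\frac{P_pf}K\ge\frac{da}2\Big(\frac{H(x)}\lambda-o_\PP(1)\Big)=\big(cH(x)-o_\PP(1)\big)\Theta(BK)\,r_n .
\]
Choose $c$ with $cH(x)>1-\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:finite}}

We have $|x_t(g)|\le1$ and $\sum_g\pi_t(g)x_t(g)=0$. Let $V_t=\sum_g\pi_t(g)x_t(g)^2$. By Lemma~\ref{lem:scalar}(i), the normalizing constant in \eqref{eq:update} is at most $1+\gamma V_t\le e^{\gamma V_t}$. Put $h_g=w_p(\ell_g-\ell_{g_0})$, so that $h_g(Z_t)=x_t(g)-x_t(g_0)$. Then
\[
\log\frac{\pi_{t+1}(g_0)}{\pi_t(g_0)}\ge-\alpha x_t(g_0)-\gamma\big(x_t(g_0)^2+V_t\big)
=\sum_g\pi_t(g)\big(\alpha h_g(Z_t)-\gamma h_g(Z_t)^2\big).
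\]
The left-hand sides sum to at most $\log|\cG|$. Since $\pi_t$ is independent of $Z_t$, taking expectations gives the first claim. For $g_0=g^*$, condition (B) gives $\alpha Ph_g-\gamma Ph_g^2\ge\kappa_*(B)\,2p(1-p)\cE(g)$, which gives the second. \qed

\subsection{Proof of Theorem \ref{th:minimax}: lower bound}

Let $\chi=1-(\beta-1)\lambda_\beta/2=B\kappa_*(B)/\beta$. Fix $\varepsilon\in(0,1/2)$ and set
\begin{gather*}
r=\frac{(1-2\varepsilon)\log m}{\chi m},\qquad\omega=\lceil\log m\rceil,\qquad\zeta=\frac B{\beta+p}<1,\\
a=\frac{(\beta-1)r}2,\qquad b=a+r,\qquad c=b-\frac r\omega .
\end{gather*}
The loss is $\zeta$ times the $0$--$1$ loss of the sign of the score. For $\mathbf j\in\{1,\dots,J\}^d$, let $g_{\mathbf j}$ predict $-1$ at $0$ and at the points $(k,j_k)$, and $+1$ elsewhere. These classifiers form $\cG$, which satisfies (V).

Define $P^{\mathbf j}$, with $P^{\mathbf j}(Y=1)=p$, as follows. In the negative class, each block point has mass $c$. In the positive class, the points $(k,j_k)$ have mass $a$ and the other block points have mass $b$. The remaining mass, which tends to $1$, is at $0$.

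\emph{Admissibility.} We have $a<c<b$, and at $0$ the negative mass exceeds the positive mass by $dr(J/\omega-1)>0$. Hence $g_{\mathbf j}$ minimizes $\risk_p$ among all classifiers. Condition (O) holds because $b/c\to1$. For $f=\ell_{g_{\mathbf j'}}-\ell_{g_{\mathbf j}}$, each block with $j'_k\ne j_k$ contributes $B\zeta r$ to the right side of \eqref{eq:bern}. To the left side it contributes
\[
\zeta^2\big((1-p)(a+b)+2pc\big)\le\zeta^2(\beta+p)r=B\zeta r .
\]
So (B) holds.

\emph{Reduction to a short list.} Consider any rule $\check g$, and let $T_k$ be the set of $j$ such that it predicts $-1$ at $(k,j)$. Under $P^{\mathbf j}$,
\[
\cE(\check g)\ge\frac\zeta2\sum_k\Big((c-a)\mathbf 1\{j_k\notin T_k\}+(b-c)\,|T_k\setminus\{j_k\}|\Big).
\]
Let $E_{k,j}$ be the event that $j\in T_k$ and $|T_k|\le\omega$. Outside $E_{k,j_k}$, the $k$th summand is at least $(1-1/\omega)r$.

\emph{Change of measure.} Fix $k$ and the coordinates of $\mathbf j$ other than $j_k$. Let $\PP^j$ be the law of the sample and of the rule's randomness when $j_k=j$. Let $\PP^0$ be the corresponding law when all points of block $k$ have mass $b$ in the positive class, the difference $r$ being taken from the point $0$. Let $N_1$ and $N_0$ count the positive examples at $(k,j)$ and at $0$. Then
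\[
\log\frac{d\PP^j}{d\PP^0}=-N_1\lambda_\beta+N_0\log\big(1+r(1+o(1))\big).
\]
Under $\PP^j$, we have $N_1/(ma)\to1$ and $N_0/m\to1$ in probability, uniformly in $\mathbf j$. The log-likelihood ratio is therefore
\[
m(r-a\lambda_\beta)+o_\PP(\log m)=(1-2\varepsilon+o_\PP(1))\log m .
\]
Thus $\PP^j(E_{k,j})\le o(1)+m^{1-\varepsilon}\PP^0(E_{k,j})$. At most $\omega$ of the events $E_{k,1},\dots,E_{k,J}$ can occur together, so
\[
\frac1J\sum_j\PP^j(E_{k,j})\le o(1)+m^{1-\varepsilon}\omega/J=o(1).
\]
Averaged over uniform $\mathbf j$, the expected excess risk is then at least
\[
(1-o(1))\,\zeta dr/2=(1-2\varepsilon-o(1))\,r_n/\kappa_*(B).
\]
Let $\varepsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{th:minimax}: upper bounds}

Fix $\theta\in(0,1/24]$, and assume until Step~4 that $p$ is known. Let $\cG_0$ be the cell containing $g^*$, let $g_0$ be its leader, and write $h_g=w_pf_g$.

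\emph{Step 1: the radius of $\cG_0$.} For $g\in\cG_0$, both $Q_1f_g^2$ and $Q_2f_g^2$ are at most $8/m$. The three classes formed by the functions
\[
f_g^2,\qquad(x,y)\mapsto f_g(x,1)^2,\qquad(x,y)\mapsto f_g(x,-1)^2\qquad(g\in\cG)
\]
are of VC-type with parameters $(v,2A)$. Their elements $u$ satisfy $u^2\le u$, and $1-\varphi(1)>1/4$. Apply Theorem~\ref{th:bennett} to them on the first part of the sample, with $\delta=m^{-2}$. Use $(a_+,a_-)=(1,0)$ for the first class and $(1,1)$ for the other two. By Chernoff's bound we may also assume that there are at most $2m$ positive examples. Outside an event of probability $O(m^{-2})$, we obtain for all $g\in\cG_0$
\begin{align*}
n_0p\,P_+f_g^2&\le4\big(16+\Gamma(n_0p,m^{-2})\big)\le Cv\log m,\\
\int f_g(x,\pm1)^2\,dP_X(x)&\le4\Big(\frac{16}m+\frac{\Gamma(n_0,m^{-2})}{n_0}\Big)=o\Big(\frac{\log m}m\Big).
\end{align*}
Here $P_X$ is the law of $X$, and $\Gamma$ is computed with $2A$. The last equality holds because $m\log(n)/n=p\log m+p\log(1/p)=o(\log m)$.

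The law of $X$ is at most $2P_X$ under $P_-$, and at most $2DP_X$ under $P_+$. Hence, outside the exceptional event,
\begin{equation}\label{eq:xi}
m\,P_sf_g^2\le\xi_s\log m\qquad(g\in\cG_0),
\end{equation}
for deterministic sequences $\xi_s\ge1/\log m$ with the following properties. We have $\xi_-\to0$. We can always take $\xi_+=Cv/\theta$, and we can take $\xi_+\to0$ if $D<\infty$.

\emph{Step 2: the leader of $\cG_0$.} Condition on a first part for which \eqref{eq:xi} holds. Let $P'$ be the empirical measure of the second part, and let $R_s=\sup_{g\in\cG_0}|n_0(P'-P)(f_gI_s)|$. Since $g^*\in\cG_0$, we have $P'h_{g_0}\le1/n$. Therefore
\[
nPh_{g_0}\le1+(R_++pR_-)/\theta,\qquad nPh_{g_0}^2\le(\xi_++\xi_-)\log m .
\]
Apply Lemma~\ref{lem:small} with $\rho^2=\xi_s\log(m)/m$, so that $\Lambda\le\log m$. For the negative class take $M=1$, which gives
\[
p\,\EE R_-\le C\log m\,\sqrt{v(p\xi_-+p^2v)}=o(\log m).
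\]
For the positive class we get
\[
\EE R_+\le C\log m\,\sqrt{v\Big(M\theta\xi_++\frac v{\log m}+\frac v{\log(1+M)}\Big)} .
\]
With $M=1$ this is at most $Cv\log m$. If $\xi_+\to0$, the choice $M=\lceil\xi_+^{-1/2}\rceil$ makes it $o(\log m)$.

On the exceptional event, $nPh_{g_0}$ and $nPh_{g_0}^2$ are at most $2m$, so that event contributes $o(1)$ to their expectations. Unconditionally, then,
\begin{equation}\label{eq:leader}
n\,\EE Ph_{g_0}\le\xi\log m,\qquad n\,\EE Ph_{g_0}^2\le\xi\log m,
\end{equation}
where $\xi=Cv/\theta$ in general and $\xi=o(1)$ if $D<\infty$.

\emph{Step 3: aggregation.} By (B), every $g\in\cG$ satisfies
\begin{equation}\label{eq:useB}
P(h_g-h_{g_0})^2\le(1+\theta)B\,Ph_g+(2/\theta)Ph_{g_0}^2 .
\end{equation}
There are at most $(2A\sqrt m)^v$ leaders. Apply the first claim of Proposition~\ref{prop:finite} to them, conditionally on the first two parts of the sample. With \eqref{eq:leader} and \eqref{eq:useB}, this gives
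\[
\big(\kappa_*(B)-\theta\gamma B\big)\,n\,\EE Ph_{\check g}\le\frac nT\,v\log(2A\sqrt m)+\Big(\alpha+\frac{2\gamma}\theta\Big)\xi\log m .
\]
Lemma~\ref{lem:scalar}(ii) and (iii) give $\gamma B\le12\kappa_*(B)$. Since $Ph_g=2p(1-p)\cE(g)$, we obtain
\begin{equation}\label{eq:final}
\frac{\kappa_*(B)\,\EE\,\cE(\check g)}{r_n}\le\frac{1+o(1)}{1-12\theta}\bigg(\frac1{1-2\theta}+\frac{2\xi}v\Big(\frac6B+\frac{18}{B^2\theta}\Big)\bigg).
\end{equation}
If $D<\infty$, the upper limit of the right side is at most $1+C\theta$, and $\theta$ is arbitrary. If $D=\infty$, take $\theta=1/(24\sqrt B)$. The upper limit is then at most $1+C/\sqrt B$. This proves both bounds on $\Wopt$.

\emph{Step 4: unknown $p$.} Draw $\lfloor(1-\theta)n\rfloor$ independent artificial labels, each positive with probability $\hat p$. Attach to each label the next unused example of its class, and run the rule on this new sample with $\hat p$ in place of $p$. If a class runs out of examples or the rule is undefined, return any element of $\cG$.

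Condition on the original labels. At a cost $o(r_n)$ we may assume that $|\hat p/p-1|\le m^{-1/4}$. By Chernoff's bound, a class runs out with probability $o(r_n)$. Extend the examples of each class to an infinite independent sequence. This shows that, unless a class runs out, the new sample coincides with an independent sample from $\hat P=\hat pP_++(1-\hat p)P_-$.

The law $\hat P$ has a known class probability and the same balanced risk as $P$, and it satisfies (O) with the same $D$. By \eqref{eq:transfer}, it satisfies (B) with $\hat B=B+o(1)$. Steps 1--3 use (B) only in \eqref{eq:useB}, where this change affects only the $o(1)$ term of \eqref{eq:final}. The smaller sample size costs a factor $(1+o(1))/(1-\theta)$. So the conclusions of Step~3 hold for a rule that does not use $p$.

The comparison of $\kappa_*$ with $\kerm$ was proved in Lemma~\ref{lem:scalar}. \qed

\end{document}
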